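# Identifying and learning CHARME models with hidden regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CHARME process switches between $K$ nonlinear AR-ARCH experts. We ask whether the experts can be recovered when the regimes are never observed and $K$, the autoregressive and volatility functions, the regime probabilities and the innovation laws are all unknown. The answer is governed by one explicit class of laws, the generalized splines. Among laws with all moments, these consist of a piecewise polynomial density and finitely many atoms. If no two experts are parallel and no innovation law is a generalized spline, then every other description of the process contains the true experts. For every generalized spline there is a model for which this fails. No regularity of the functions, symmetry, separation or mixing is required. We then construct a strongly consistent estimator that uses no labels. With smooth innovations and non-proportional volatilities, its neural network version recovers the experts at the rate available with observed regimes, up to a factor $n^{\varepsilon}$, outside a set of pasts of arbitrarily small probability.

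## 1. Introduction

Many time series alternate between a few mechanisms, such as calm and turbulent markets or the stages of sleep. Conditional heteroscedastic autoregressive mixtures of experts (CHARME) [18] give each mechanism its own nonparametric trend and volatility. Gómez-García, Fadili and Chesneau [7] proved that these models are stationary and ergodic under Lipschitz conditions, allowing infinite memory and innovations without a density. They also developed a learning theory for neural network experts.

That theory takes the number of regimes as known and the regime sequence as observed [7, Remark 4.1], so that estimation splits into one regression per regime. In applications, the regimes are often what one hopes to discover. The first question is then whether the law of the observed series determines the experts at all, when the innovation laws are unknown.

### 1.1. The CHARME model with hidden regimes

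Let $(X_t)_{t\in\mathbb Z}$ be real-valued and let $Y_t=(X_{t-1},X_{t-2},\dots)$ be its past. The present and past values of exogenous covariates may be appended to $Y_t$. We consider

$$X_t=\sum_{k=1}^K \mathbf 1_{\{R_t=k\}}\big(f_k(Y_t)+g_k(Y_t)\,\epsilon_{k,t}\big),\tag{1.1}$$

where

- $f_k$ and $g_k>0$ are measurable functions;
- $\epsilon_{k,t}$ has law $\nu_k$ and is independent of $(R_t,Y_t)$;
- the regime $R_t\in[K]=\{1,\dots,K\}$ is hidden, and $\pi_k(Y_t)=\mathbb P(R_t=k\mid Y_t)>0$.

The model of [7] has constant $\pi_k$ and a common innovation law. Our formulation also covers gated mixtures of experts, and hidden Markov regimes with positive transition probabilities. We assume that $(Y_t)$ is stationary and ergodic. Sufficient conditions are given in [7, Theorem 3.1 and Remark 3.1].

### 1.2. Contributions

Our main result determines exactly which innovation laws make the experts of (1.1) identifiable (Theorems 3.1 and 3.2). It rests on a rigidity theorem for finite measures that cancel each other while being translated and dilated (Proposition 7.1). The exceptional laws matter even in the setting of [7]: with uniform innovations, a model with four non-parallel experts can coincide with a model with two.

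We then estimate $K$ and all the $\pi_k,f_k,g_k,\nu_k$ consistently from one unlabelled trajectory (Theorem 4.1). For smooth innovations and non-proportional volatilities, an error $r$ on the transition law yields an error $r^{1-\varepsilon}$ on its components (Theorem 5.1). With neural networks, this gives the rate $n^{-\beta/(2\beta+p)+\varepsilon}$ for $\beta$-smooth functions of $p$ lags, and $n^{-1/2+\varepsilon}$ when the functions are themselves networks (Corollary 6.1).

### 1.3. Relation to prior work

With observed regimes, see [7], and [21] for finite-sample bounds. With hidden regimes, the results we know are of two kinds.

The first kind restricts the innovations to a given family. Huang, Li and Wang [8] allow nonparametric weights, means and variances, with Gaussian noise and transversal curves. Recent work treats Gaussian switching models [2], exponential families [9] and Gaussian scale mixtures [14].

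The second kind leaves the innovations unknown but lets the covariate act on each component by translation only. This includes linear experts [10, 13] and the two works closest to ours. Kitamura and Laage [11] identify non-parallel nonparametric experts, and their number, under conditions on the transforms of the noise. Aragam and Yang [1] prove uniform consistency for known $K$, assuming a point where the experts are well separated.

Our condition (A.1) is the location-scale version of non-parallelism in [11]. Unknown volatility functions change the problem. Translations can be studied one frequency at a time, whereas dilations couple all frequencies and produce new counterexamples.

Several of our tools are borrowed. Identity (7.1) is a variable-coefficient form of an abelian relation of a web, and elimination by differentiation goes back to Abel [15]. Equations of this kind involving only translations are studied in [12], and linear independence of fixed affine systems in [5]. Isolating a dominant transform is Teicher's idea [20]. The converse uses finite sets containing many similar copies of a pattern, as in [6]. The estimator uses complexity regularization [3] and a martingale offset bound, as in [21, 22]. Interpolation is used to absorb a loss of derivatives, as in [17].

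### 1.4. Paper organization

Section 2 fixes notation and introduces generalized splines. Section 3 treats identifiability, Section 4 consistency and Section 5 rates. Section 6 specializes to neural networks. The proofs are in Section 7 and Appendix A.

## 2. Preliminaries

### 2.1. Configurations

Let $\mathrm{Aff}$ be the group of maps $A:z\mapsto f+gz$ with $g>0$. For a finite signed measure $\mu$, write $A\mu$ for its image and $\phi_\mu(u)=\int e^{iuz}\mu(dz)$. Then $\phi_{A\mu}(u)=e^{iuf}\phi_\mu(gu)$.

A *configuration* of order $K$ is a point $\omega=(\pi_k,A_k)_{k\in[K]}$ of the open set $((0,\infty)\times\mathrm{Aff})^K\subset\mathbb R^{3K}$. For $\nu=(\nu_1,\dots,\nu_K)$, put

$$P(\omega,\nu)=\sum_{k=1}^K\pi_k\,A_k\nu_k .$$

In (1.1), let $A_k(y)z=f_k(y)+g_k(y)z$ and $\omega(y)=(\pi_k(y),A_k(y))_k$. The law of $X_t$ given $Y_t$ is $P_t=P(\omega(Y_t),\nu)$.

A *representation* of order $K'$ is any configuration-valued function $\omega'$ of that order, together with probability laws $\nu'_1,\dots,\nu'_{K'}$, such that $P(\omega'(Y_0),\nu')=P_0$ a.s. A law is *standardized* if it has mean 0 and variance 1.

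We use the Hilbert norm

$$\|\mu\|^2=\iint e^{-|x-y|}\mu(dx)\mu(dy),$$

which is a constant multiple of $\int|\phi_\mu(u)|^2(1+u^2)^{-1}du$. It metrizes weak convergence of probability laws. A function is *rapidly decreasing* if it is $O(u^{-N})$ as $u\to+\infty$ for every $N$.

### 2.2. Generalized splines

**Definition 2.1.** Let $\mathcal Q$ be the complex span of the functions

$$e^{izu}u^a(\log u)^m,\qquad u>0,\tag{2.1}$$

with $z\in\mathbb R$, $a\in\mathbb C$ and $m\in\{0,1,\dots\}$. A finite signed measure $\mu$ is a *generalized spline* if the restriction of $\phi_\mu$ to $(0,\infty)$ belongs to $\mathcal Q$. The finitely many $z$ that occur are its *knots*.

**Lemma 2.1.**

(i) A non-trivial linear combination of the functions (2.1) is not rapidly decreasing.

(ii) The singular support of a generalized spline is its set of knots. In particular, a generalized spline with a $C^\infty$ density is zero.

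(iii) A probability law with all moments finite is a generalized spline if and only if it is the sum of finitely many atoms and a compactly supported density made of finitely many polynomial pieces.

Thus the Bernoulli, uniform and triangular laws are generalized splines. The Gaussian, Student, stable, Laplace, gamma, Poisson and Cantor laws are not.

## 3. Identifiability of CHARME models

We use the following assumptions.

- **(A.1)** For $k\ne l$, the law of $A_k(Y_0)^{-1}A_l(Y_0)$ has no atoms. Equivalently, the pair $\big((f_l-f_k)/g_k,\ g_l/g_k\big)(Y_0)$ has no atoms.
- **(A.2)** No $\nu_k$ is a generalized spline.
- **(A.3)** For $k\ne l$ and all $z,z'\in\mathbb R$, $\mathbb P\big(A_k(Y_0)z=A_l(Y_0)z'\big)=0$.

In the next two theorems, all functions are evaluated at $Y_0$.

**Theorem 3.1.** *Assume (A.1) and (A.2), and let $(\omega',\nu')$ be any representation, of order $K'$.*

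*(i) There is a countable set $D\subset\mathrm{Aff}$ such that, almost surely, some injection $\sigma:[K]\to[K']$ satisfies $A_k^{-1}A'_{\sigma(k)}\in D$ for all $k$. In particular, $K'\ge K$.*

*(ii) Let $K'=K$. Suppose that (A.3) holds, or that all the $\nu_k$ and $\nu_k'$ have $C^\infty$ densities. Then, almost surely, some permutation $\sigma$ satisfies*

$$\pi'_{\sigma(k)}A'_{\sigma(k)}\nu'_{\sigma(k)}=\pi_kA_k\nu_k,\qquad k\in[K].$$

*If the laws are standardized, this means that $(\pi',f',g',\nu')_{\sigma(k)}=(\pi,f,g,\nu)_k$.*

Replacing $A_k$ by $A_kS$, for a fixed $S\in\mathrm{Aff}$, only changes the origin and unit of the innovation. So (i) says that every representation contains the true experts. The class of laws excluded by (A.2) cannot be reduced.

**Theorem 3.2.** *Let the probability law $\nu_0$ be a generalized spline. There are a model (1.1) with iid covariates satisfying (A.1), and a representation of order $K'\le K$, such that all innovation laws in both equal $\nu_0$ and $A_k^{-1}A_l'$ has no atoms for any $k,l$. Hence Theorem 3.1(i) fails for $\nu_0$.*

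**Example 3.1.** Let $x_j=j/(1+j\tau)$ for $j=1,\dots,4$ and $\tau>0$. The uniform law $U_{jl}$ on $[x_j,x_l]$ has height $(1+j\tau)(1+l\tau)/(l-j)$. Comparing heights on the three intervals gives

$$\tfrac18U_{12}+\tfrac18U_{34}+\tfrac38U_{14}+\tfrac38U_{23}=\tfrac12U_{13}+\tfrac12U_{24}.\tag{3.1}$$

The weights do not depend on $\tau$, because the four points have constant cross-ratio.

Take $\tau=c(2+\tanh X_{t-1})$ and innovations uniform on $[-1,1]$. For small $c>0$, both sides of (3.1) are CHARME(1) models with iid regimes that satisfy the stationarity condition of [7]. Both satisfy (A.1), since the ratios of the six lengths are non-constant rational functions of $\tau$. They define the same process, with four and two regimes respectively.

**Remark 3.1.**

1. If the functions are real-analytic in finitely many lags having a joint density, (A.1) only asks that no $A_k^{-1}A_l$ be constant. Some such condition is needed: two regimes with constant weights and constant $A_k^{-1}A_l$ can be merged.
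2. The permutation may depend on $Y_0$, since experts with the same innovation law can exchange labels on any set of pasts. It is constant if the laws are standardized and the $\nu_k$ are distinct.
3. The extra hypothesis in (ii) cannot simply be dropped. Use all six experts of Example 3.1 with Gaussian innovations. Adding a small multiple of the difference of the two sides of (3.1) changes the weights but not the process.

## 4. Estimation with hidden regimes: Consistency

We observe $(X_t,Y_t)_{1\le t\le n}$. We estimate the functions on a fixed measurable window $\mathcal W$ of pasts with $\mathbb P(Y_0\in\mathcal W)>0$, and set $\mathbb T_n=\{t\in[n]:Y_t\in\mathcal W\}$.

- **(B.1)** For a known $B$, each $(\pi_k,f_k,g_k)$ maps $\mathcal W$ into $\mathcal C=[1/B,1]\times[-B,B]\times[1/B,B]$. In particular, $K\le B$.
- **(B.2)** The $\nu_k$ belong to a known weakly compact set $\mathcal N$ of standardized laws. An example is the set of all those with $\int|z|^3d\nu\le B$.

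A *candidate* $\theta$ consists of an order $K_\theta\le B$, a measurable map $\omega_\theta:\mathcal W\to\mathcal C^{K_\theta}$, and laws $\nu_\theta\in\mathcal N^{K_\theta}$. Let $\Theta$ be a countable set of candidates with code lengths $L(\theta)$ such that $\sum_\theta e^{-L(\theta)}\le1$. Write $P_t^\theta=P(\omega_\theta(Y_t),\nu_\theta)$. Given positive numbers $\kappa_n\to0$, define

$$\hat\theta_n=(\hat K_n,\hat\omega_n,\hat\nu_n)\in\operatorname*{Argmin}_{\theta\in\Theta}\Big\{\frac1n\sum_{t\in\mathbb T_n}\|\delta_{X_t}-P^\theta_t\|^2+\frac{4L(\theta)}n+\kappa_nK_\theta\Big\}.\tag{4.1}$$

The minimum is attained because $L$ has finite sublevel sets. Put $d_n^2(\theta)=n^{-1}\sum_{t\in\mathbb T_n}\|P_t^\theta-P_t\|^2$.

- **(B.3)** There are candidates $\theta_n$ of order $K$ and numbers $r_n>0$ with $r_n^2=o(\kappa_n)$ such that, almost surely,
$$d_n^2(\theta_n)+\frac{L(\theta_n)+\log n}n=O(r_n^2).$$

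We measure errors on the individual components, up to relabelling:

$$\Delta\big((\omega',\nu'),(\omega,\nu)\big)=\min_\sigma\max_k\Big\{\big|(\pi',f',g')_{\sigma(k)}-(\pi,f,g)_k\big|+\|\nu'_{\sigma(k)}-\nu_k\|\Big\}.$$

When $\hat K_n=K$, let $\Delta_{n,t}=\Delta\big((\hat\omega_n(Y_t),\hat\nu_n),(\omega(Y_t),\nu)\big)$.

**Theorem 4.1.** *Assume (A.1), (A.2) and (B.1)–(B.3). Suppose that (A.3) holds, or that all laws in $\mathcal N$ have $C^\infty$ densities. Then, almost surely, $\hat K_n=K$ for large $n$, $d_n(\hat\theta_n)=O(r_n)$, and*

$$\frac1n\sum_{t\in\mathbb T_n}\Delta_{n,t}^2\longrightarrow0.\tag{4.2}$$

*If all candidates have order $K$, then (4.2) also holds with (B.3) replaced by $\inf_\theta\mathbb E\big[\|P_0^\theta-P_0\|^2;\,Y_0\in\mathcal W\big]=0$.*

## 5. Estimation with hidden regimes: Rates

Identifiability alone would allow arbitrarily slow recovery of the components. The following assumptions rule this out.

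- **(C.1)** For $k\ne l$, the law of $g_k(Y_0)/g_l(Y_0)$ has no atoms.
- **(C.2)** The laws in $\mathcal N$ have densities forming a bounded subset of the Schwartz space $\mathcal S$.

Together with (B.2), they imply (A.1) and (A.2). For example, ARCH volatilities $g_k^2=a_k+b_kX_{t-1}^2$ satisfy (C.1) when the ratios $b_k/a_k$ are distinct and $X_0$ has no atoms. Nothing is required of the $f_k$, which may all be equal.

**Theorem 5.1.** *Assume (B.1)–(B.3), (C.1) and (C.2). For each $\eta>0$ there is a set $\mathcal W_\eta\subset\mathcal W$ with $\mathbb P(Y_0\in\mathcal W\setminus\mathcal W_\eta)<\eta$ such that, almost surely, for every $\varepsilon>0$,*

$$\Big(\frac1n\sum_{t\in[n]:\ Y_t\in\mathcal W_\eta}\Delta_{n,t}^2\Big)^{1/2}=O(r_n^{1-\varepsilon}).\tag{5.1}$$

*After relabelling, the estimated innovation densities converge uniformly at the same rate.*

**Remark 5.1.** The set $\mathcal W_\eta$ removes pasts near which the mixture degenerates, for instance because two components coincide. The proof gives $\mathcal W_\eta=\mathcal W$ if the closure of $\omega(\mathcal W)$ consists of regular configurations, as defined in Section 7.5. The error is measured along the observed trajectory, and the constants depend on the true model. We claim no rate when (C.1) or (C.2) fails.

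## 6. Learning hidden-regime CHARME models with neural networks

In this section $Y_t=(X_{t-1},X_{t-2},\dots)$. For each $j\ge1$, fix a smallest $2^{-j}$-net $\mathcal N_j\subset\mathcal N$ for $\|\cdot\|$.

A *network candidate* of order $K'$ consists of $K'$ elements of some $\mathcal N_j$ and a feedforward ReLU network with dyadic weights. The network reads finitely many lags, and its $3K'$ outputs are projected onto $\mathcal C^{K'}$. Let $L(\theta)$ be the length of a binary prefix code listing the architecture, the positions and digits of the non-zero weights, $j$, and the indices of the chosen laws. Take $\kappa_n=1/\log(n+1)$.

**Corollary 6.1.** *Assume (B.1) and (B.2), and use network candidates in (4.1).*

*(i) If only candidates of order $K$ are used, then (4.2) holds under the identifiability assumptions of Theorem 4.1, for arbitrary measurable functions of the infinite past.*

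*For (ii) and (iii), assume (C.1) and (C.2). Suppose that $\pi_k,f_k,g_k$ depend on $p$ lags, and that these lags stay in a fixed cube on $\mathcal W$.*

*(ii) If the functions are $\beta$-Hölder on the cube, $\beta>0$, then almost surely $\hat K_n=K$ for large $n$, and the error (5.1) is $O(n^{-\beta/(2\beta+p)+\varepsilon})$ for every $\varepsilon>0$.*

*(iii) If the functions are ReLU networks on the cube, the same holds with the rate $O(n^{-1/2+\varepsilon})$.*

In (ii) and (iii), the estimator uses neither $K$ nor $\beta$. The exponent in (ii) is the minimax exponent for a single regression function [19], and the one obtained with observed regimes in [21] when $\beta>p/2$. As in [7], the guarantees concern minimizers of the criterion and not a training algorithm.

## 7. Proofs

### 7.1. A rigidity theorem

**Proposition 7.1.** *Let $I$ be an open interval. Let $A_1,\dots,A_N:I\to\mathrm{Aff}$ be real-analytic, with $A_j^{-1}A_l$ non-constant for $j\neq l$. Let each $m_j$ be a real-analytic map from $I$ into a finite-dimensional space of finite signed measures. If $\sum_jA_j(s)m_j(s)=0$ for all $s\in I$, then every $m_j(s)$ is a generalized spline.*

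*Proof.* Expand each $m_j$ in a basis of the span of $m_j(I)$. The relation becomes

$$\sum_\alpha c_\alpha(s)A_\alpha(s)\mu_\alpha=0,\qquad s\in I.\tag{7.1}$$

The indices $\alpha$ are grouped in blocks, one for each $j$, and $A_\alpha=(f_\alpha,g_\alpha)$ depends only on the block. Within a block, the analytic functions $c_\alpha$ are linearly independent. Write $\alpha\sim\beta$ for indices in the same block.

It suffices to show that each $\mu_\alpha$ is a generalized spline. By analyticity, the hypotheses persist on every subinterval.

**Step 0: an independence estimate.** Let $J\subset I$ be a compact interval of positive length. On a union of blocks, let $b_\alpha$ be real-analytic functions depending only on the block, with $b_\alpha-b_\beta$ non-constant for $\alpha\not\sim\beta$. Let $G(t)$ be the Gram matrix of the functions $c_\alpha e^{itb_\alpha}$ in $L^2(J)$.

The diagonal blocks of $G(t)$ are constant and positive definite. The other entries tend to zero as $t\to\infty$ by the Riemann–Lebesgue lemma, since a non-constant analytic function maps Lebesgue measure to an absolutely continuous measure. So the least eigenvalue of $G(t)$ is bounded away from zero for large $t$. As $\det G$ is analytic, $G(t)$ is invertible for all but finitely many $t\ge0$.

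**Step 1: finitely many singular points.** We claim that there is a finite set $\Sigma_\alpha$, depending only on the block, with the following property. If a smooth function $\eta$ vanishes near $\Sigma_\alpha$ and equals 1 outside a compact set, then $\phi_{\eta\mu_\alpha}$ is rapidly decreasing.

For $\beta\not\sim\alpha$, write
$$w_\beta(s,z)=A_\alpha(s)^{-1}A_\beta(s)z=b_\beta(s)+a_\beta(s)z.$$
Choose $s_0$ so that each such $\beta$ is of one of two types: either $a_\beta'(s_0)\ne0$, or $a_\beta$ is constant and $b'_\beta(s_0)\ne0$. For the first type,

$$\partial_sw_\beta=\frac{a'_\beta}{a_\beta}\,\big(w_\beta-y_\beta(s)\big),\qquad y_\beta=b_\beta-\frac{a_\beta b_\beta'}{a_\beta'}.$$

Let $\Sigma_\alpha$ consist of the points $y_\beta(s_0)$.

Given $\eta$, choose a smooth $\chi$ supported close to $s_0$ such that $\int\chi c_\beta=\mathbf 1_{\{\beta=\alpha\}}$ for all $\beta\sim\alpha$. Apply $A_\alpha(s)^{-1}$ to (7.1) and integrate against $\chi$. This gives

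$$\phi_{\eta\mu_\alpha}(u)=-\sum_{\beta\not\sim\alpha}\int\mu_\beta(dz)\int\chi(s)c_\beta(s)\,\eta(w_\beta(s,z))\,e^{iuw_\beta(s,z)}\,ds.$$

Put $\Lambda=1+|z|$ for the first type and $\Lambda=1$ for the second. If the support of $\chi$ is small enough, then on the support of the integrand
$$|\partial_sw_\beta|\ge c\Lambda,\qquad|\partial_s^mw_\beta|\le C_m\Lambda\quad(m\ge1).$$
The $s$-derivatives of the amplitude are bounded uniformly in $z$, because $\eta'$ has compact support. Repeated integration by parts in $s$ bounds the inner integral by $C_Nu^{-N}$, uniformly in $z$. This proves the claim. In particular, $\mu_\alpha$ has a smooth density off $\Sigma_\alpha$.

**Step 2: the form of the singularities.** Shrink $I$ so that any two of the curves $s\mapsto A_\alpha(s)z$, $z\in\Sigma_\alpha$, either coincide or never meet. Fix one such curve $y(s)$. Let $\mathcal A$ be the set of $\alpha$ such that $A_\alpha(s)z_\alpha\equiv y(s)$ for some $z_\alpha\in\Sigma_\alpha$.

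For $\alpha\in\mathcal A$ we have $A_\alpha(s)z=y(s)+g_\alpha(s)(z-z_\alpha)$. Hence $g_\alpha/g_\beta$ is non-constant for $\alpha\not\sim\beta$ in $\mathcal A$.

Let $\zeta$ be a smooth cut-off with small support, equal to 1 near 0. Set

$$\psi_\alpha(u)=\int e^{iu(z-z_\alpha)}\zeta(z-z_\alpha)\,\mu_\alpha(dz),\qquad\rho(s,u)=\sum_{\alpha\in\mathcal A}c_\alpha(s)\,\psi_\alpha(g_\alpha(s)u).$$

Then $\rho(s,\cdot)$ is the Fourier transform of a compactly supported measure in the variable $v=x-y(s)$. This measure has a density that is jointly smooth in $(s,v)$. For $v\ne0$, this follows from Step 1. Near $v=0$, the measure equals $-\sum_{\beta\notin\mathcal A}c_\beta A_\beta\mu_\beta$ by (7.1), and these terms are smooth near $y(s)$. Therefore all derivatives of $\rho$ are rapidly decreasing in $u$.

Let $\vartheta=u\partial_u$. Define polynomials in $\lambda$ by $\partial_s^m(c_\alpha g_\alpha^\lambda)=p_{m\alpha}(s,\lambda)\,g_\alpha^\lambda$. The chain rule gives

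$$\partial_s^m\rho=\sum_{\alpha\in\mathcal A}p_{m\alpha}(s,\vartheta)\big[\psi_\alpha(g_\alpha(s)u)\big].$$

By Step 0 with $b_\alpha=\log g_\alpha$, the analytic functions $c_\alpha g_\alpha^{it}$ are linearly independent for some $t$. Their Wronskian is therefore non-zero at some point $s_1$. Hence
$$W(\lambda)=\det\big(p_{m\alpha}(s_1,\lambda)\big)_{0\le m<|\mathcal A|,\ \alpha\in\mathcal A}$$
is a non-zero polynomial. The operators $p_{m\alpha}(s_1,\vartheta)$ commute with each other and with dilations. By Cramer's rule, $W(\vartheta)\psi_\alpha$ is rapidly decreasing.

If $h$ is continuous and rapidly decreasing, then $-u^a\int_u^\infty t^{-a-1}h(t)\,dt$ is a rapidly decreasing solution $F$ of $(\vartheta-a)F=h$. Factoring $W$, we find that $\psi_\alpha$ is a rapidly decreasing function plus an element of $\ker W(\vartheta)$. This kernel is spanned by functions $u^a(\log u)^m$.

Do this for every curve, and apply Step 1 with $\eta=1-\sum_{z\in\Sigma_\alpha}\zeta(\cdot-z)$. We obtain

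$$\phi_{\mu_\alpha}=q_\alpha+h_\alpha\quad\text{on }(0,\infty).$$

Here $q_\alpha\in\mathcal Q$, and $h_\alpha$ is continuous, rapidly decreasing, and $O(u^{-C})$ at 0 for some $C$.

**Step 3: the remainders vanish.** Take the Fourier transform of (7.1). For fixed $s$, the contribution of the $q_\alpha$ lies in $\mathcal Q$ and is rapidly decreasing. It vanishes by Lemma 2.1(i). So

$$\sum_\alpha c_\alpha(s)e^{iuf_\alpha(s)}h_\alpha(g_\alpha(s)u)=0.$$

Group the indices into classes $E$ with proportional $g_\alpha$. Replacing each $h_\alpha$ by a fixed dilate, we may assume that $g_\alpha=g_E$ on $E$. Then

$$\sum_E\Psi_E\big(s,g_E(s)u\big)=0,\qquad\Psi_E(s,t)=\sum_{\alpha\in E}c_\alpha(s)\,e^{itf_\alpha(s)/g_E(s)}h_\alpha(t).\tag{7.2}$$

Step 0 applies within each class, with $b_\alpha=f_\alpha/g_E$. Put $h_E=\max_{\alpha\in E}|h_\alpha|$. Discard the classes with $h_E\equiv0$, and suppose that some remain.

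The ratios $g_E/g_{E'}$ are non-constant. So for any numbers $t_E\ge0$, not all zero, there are a class $E$ with $t_E>0$ and a compact interval $J$ such that

$$t_E/g_E>t_{E'}/g_{E'}\quad\text{on }J,\text{ for all }E'\ne E.\tag{7.3}$$

Suppose first that every $h_E$ vanishes for large $t$. Apply (7.3) to $t_E=\sup\{t:h_E(t)\ne0\}$. For $t$ slightly below $t_E$, (7.2) gives $\Psi_E(\cdot,t)=0$ on $J$. By Step 0 and continuity, $h_E(t)=0$ for all such $t$. This contradicts the definition of $t_E$.

Otherwise, put $N_E(\lambda)=\sup_{t>0}t^\lambda h_E(t)$, which is finite for large $\lambda$, and $N_*=\max_EN_E$. Then $N_*^{1/\lambda}\to\infty$. Along some sequence $\lambda\to\infty$, each $(N_E/N_*)^{1/\lambda}$ has a limit $t_E\in[0,1]$, and one of these limits equals 1. Take $E$ and $J$ from (7.3). By (7.2), uniformly in $s\in J$,

$$\sup_{t>0}t^\lambda|\Psi_E(s,t)|\le C\sum_{E'\ne E}\Big(\frac{g_E(s)}{g_{E'}(s)}\Big)^\lambda N_{E'}(\lambda)=o\big(N_E(\lambda)\big).$$

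By Step 0, there is $T$ such that $h_E(t)\le C\sup_{s\in J}|\Psi_E(s,t)|$ for $t\ge T$. Also $\sup_{t\le T}t^\lambda h_E(t)=O(T^\lambda)=o(N_E(\lambda))$. Hence $N_E=o(N_E)$, a contradiction.

So all the $h_\alpha$ vanish, and $\phi_{\mu_\alpha}\in\mathcal Q$. ∎

### 7.2. Proof of Theorem 3.1

The functions in (1.1) are only measurable. Proposition 7.1 nevertheless applies, because the set of pairs of configurations with equal mixtures is analytic.

**Lemma 7.2.** *Fix $\nu$ satisfying (A.2), and any $\nu'$. There are countable sets $D\subset\mathrm{Aff}$ and $Z\subset\mathbb R$ with the following property. Suppose that $P(\omega,\nu)=P(\omega',\nu')$ and that $A_k^{-1}A_l\notin D$ for all $k\ne l$. Then some injection $\sigma$ satisfies $A_k^{-1}A'_{\sigma(k)}\in D$ for all $k$. If $K'=K$, it can be chosen so that each*

$$m_k=\pi_k\nu_k-\pi'_{\sigma(k)}A_k^{-1}A'_{\sigma(k)}\nu'_{\sigma(k)}$$

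*is a generalized spline with knots in $Z$.*

*Proof.* Let $G_\mu(w)=\int(x-w)^{-1}\mu(dx)$. This function is holomorphic off $\mathbb R$ and determines $\mu$. Moreover $G_{A\mu}(w)=g^{-1}G_\mu((w-f)/g)$. Hence

$$(\omega,\omega')\longmapsto\int_0^1\big|G_{P(\omega,\nu)-P(\omega',\nu')}(x+i)\big|^2dx$$

is real-analytic, and it vanishes exactly when the two mixtures agree.

By Łojasiewicz's stratification theorem [4, Section 2], the zero set of a real-analytic function is a countable union of connected real-analytic submanifolds $\mathcal M$. Consider the ratios $A^{-1}\tilde A$, where $A$ and $\tilde A$ range over the $K+K'$ affine coordinates. Whenever a ratio is constant on some $\mathcal M$, put its value in $D$.

Let $Z$ collect the knots of all generalized splines in the spaces $\operatorname{span}(\nu_k,S\nu_l')$, $S\in D$. The generalized splines in each such space form a finite-dimensional subspace, so $Z$ is countable.

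Now let $(\omega,\omega')\in\mathcal M$ be as in the statement. Choose an analytic arc in $\mathcal M$ through this point along which every ratio that is non-constant on $\mathcal M$ remains non-constant. A generic line in a chart will do. If $\mathcal M$ is a point, take the constant arc.

Group the $K+K'$ terms into blocks with mutually constant ratios. By hypothesis, each block contains at most one unprimed term. Factoring one affine map out of each block gives a relation as in Proposition 7.1.

If the block of $A_k$ contained no primed term, $\pi_k\nu_k$ would be a generalized spline, contrary to (A.2). This gives $\sigma$. If $K'=K$, each block contains exactly one term of each kind, and Proposition 7.1 shows that $m_k$ is a generalized spline. ∎

By (A.1), $\omega(Y_0)$ almost surely satisfies $A_k^{-1}A_l\notin D$ for $k\ne l$. This proves (i).

For (ii), if all densities are smooth, then $m_k=0$ by Lemma 2.1(ii). Under (A.3), the sets $A_k(Z)$ are almost surely disjoint. The measures $A_km_k$ then sum to zero and have disjoint singular supports. So they have no knots, and again $m_k=0$. For standardized laws, compare masses, means and variances. ∎

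The exceptional null set of configurations in this proof depends only on $\nu$ and $\nu'$. We use this below.

### 7.3. Proof of Theorem 3.2

Let $Z_0$ be the set of knots of $\nu_0$, and $r=|Z_0|\ge1$. Choose a dilation-invariant complex space $F$, spanned by finitely many functions $u^a(\log u)^m$, such that $\phi_{\nu_0}\in\sum_{z\in Z_0}e^{izu}F$. Let $d$ be its real dimension, and fix $N>dr$.

For $s\in(0,\infty)^N$, consider the $Nr^{N-1}$ affine maps

$$x\longmapsto s_jx+\sum_{l\ne j}s_lz_l,\qquad j\in[N],\quad z_l\in Z_0.$$

The ratio of any two is a non-constant rational function of $s$. Each map sends $Z_0$ into the set $\{\sum_ls_lz_l:z_l\in Z_0\}$, which has at most $r^N$ points. So the images of $\nu_0$ lie in a real space of dimension at most $dr^N<Nr^{N-1}$. They are linearly dependent for every $s$.

Choose a subfamily that is dependent on a set of positive Lebesgue measure, and that is minimal with this property. For almost every $s$ in that set, the relation is unique up to a scalar and has no zero coefficient. Normalize its first coefficient to 1. The coefficients are then measurable in $s$, since the Gram matrix for $\|\cdot\|$ is continuous. Restrict to a bounded set $S_0$ of positive measure on which their signs are constant.

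The coefficients sum to zero, because all the measures have mass 1. Separating the signs and normalizing therefore gives two equal mixtures with disjoint sets of experts. Let $s$ be an iid covariate, uniform on $S_0$. Take as the model a mixture with the larger number of terms, and the other as the representation. All ratios of distinct maps are atomless. ∎

### 7.4. Proof of Theorem 4.1

Put $e_t=\delta_{X_t}-P_t$ and $v_t=P_t^\theta-P_t$. Since $|\langle\delta_x,v_t\rangle|\le\|v_t\|$, Hoeffding's lemma gives

$$\mathbb E\big[\exp\big(\pm\tfrac12\langle e_t,v_t\rangle-\tfrac18\|v_t\|^2\big)\mid Y_t\big]\le1\quad\text{on }\{Y_t\in\mathcal W\}.$$

Iterate this bound, then apply Markov's inequality and a union bound over $\Theta$. With probability at least $1-2n^{-2}$, for all $\theta$,

$$2\Big|\sum_{t\in\mathbb T_n}\langle e_t,v_t\rangle\Big|\le\frac n2d_n^2(\theta)+4L(\theta)+8\log n.$$

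Expand the squares in (4.1) and use the Borel–Cantelli lemma. Almost surely, for large $n$ and all $\theta$,

$$\tfrac12d_n^2(\hat\theta_n)+\kappa_n\hat K_n\le\tfrac32d_n^2(\theta)+\kappa_nK_\theta+\frac{8L(\theta)+16\log n}{n}.\tag{7.4}$$

With $\theta=\theta_n$, this gives $\hat K_n\le K$ for large $n$, and $d_n(\hat\theta_n)\to0$. Under the alternative assumption, the same conclusions follow from (7.4) with fixed $\theta$ and the ergodic theorem.

Let $\Gamma$ be the law of $\omega(Y_0)$ given $Y_0\in\mathcal W$. Let $\Lambda_n$ be the empirical law of the pairs $(\omega(Y_t),\hat\omega_n(Y_t))$, $t\in\mathbb T_n$. Almost surely, $|\mathbb T_n|/n$ has a positive limit and the first marginal of $\Lambda_n$ converges weakly to $\Gamma$. Fix a sample point with all these properties.

By compactness, any subsequence has a further subsequence along which $\hat K_n=K'\le K$, $\hat\nu_n\to\nu'$ and $\Lambda_n\to\Lambda$. Since $P$ is continuous and $d_n(\hat\theta_n)\to0$, we have $P(\omega',\nu')=P(\omega,\nu)$ for $\Lambda$-almost every $(\omega,\omega')$.

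By Section 7.2, $K'=K$ and $\Delta((\omega',\nu'),(\omega,\nu))=0$ $\Lambda$-almost everywhere. As $\Delta$ is continuous, (4.2) holds along this subsequence. Hence $\hat K_n=K$ for large $n$, and (4.2) holds. Finally, (7.4) with $\hat K_n=K$ gives $d_n(\hat\theta_n)=O(r_n)$. ∎

### 7.5. Proof of Theorem 5.1

We identify smooth measures with their densities. For any continuous seminorm $q$ on $\mathcal S$, any $\varepsilon\in(0,1)$, and $h$ in a bounded subset of $\mathcal S$,

$$q(h)\le C\|h\|^{1-\varepsilon}.\tag{7.5}$$

Indeed, the norms $\|(1+x^2-\partial^2)^mh\|_{L^2}$, $m\in\mathbb Z$, define the topology of $\mathcal S$ and are log-convex in $m$. The one with $m=-1$ is at most $C\|h\|$, because $\|\cdot\|$ is a multiple of the $H^{-1}$ norm.

For functions on $(0,\infty)$, put
$$|\phi|_\lambda^2=\int_0^\infty u^{2\lambda-1}|\phi(u)|^2du.$$
Let $\mathcal H$ be the space of functions, modulo null sets, for which this is finite for all large $\lambda$. Real Schwartz functions embed in $\mathcal H$ by Fourier transform. The action $(A\phi)(u)=e^{iuf}\phi(gu)$ satisfies

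$$|A\phi|_\lambda=g^{-\lambda}|\phi|_\lambda.\tag{7.6}$$

**Lemma 7.3.** *Let $V_1,\dots,V_K\subset\mathcal H$ be real subspaces of dimension at most 4. There are sets $E_{kl}$, each with at most 16 elements, with the following property. If $\sum_kA_kv_k=0$ with $v_k\in V_k$, and $g_k/g_l\notin E_{kl}$ for all $k\ne l$, then every $v_k$ is zero.*

*Proof.* Fix a free ultrafilter on the positive integers $\lambda$. For non-zero $v,w\in\mathcal H$, let $[v:w]\in[0,\infty]$ be the limit of $(|v|_\lambda/|w|_\lambda)^{1/\lambda}$ along it.

The sets $\{v:[v:w]\le1\}\cup\{0\}$ are nested subspaces. So the equivalence relation $[v:w]=1$ has at most four classes on $V_k\setminus\{0\}$. Hence $[v:w]$ takes at most 16 values for non-zero $v\in V_k$ and $w\in V_l$. These values form $E_{kl}$.

In a non-trivial relation, the two largest of the numbers $g_k^{-\lambda}|v_k|_\lambda$ are within a factor $K$ of each other. Their indices $k\neq l$ are constant along the ultrafilter. Therefore $g_k/g_l=[v_k:v_l]\in E_{kl}$. ∎

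**Step 1: reduction to the innovation laws.** Let $p_k$ be the density of $\nu_k$, and $\mathcal T_k=\operatorname{span}(p_k,p_k',(zp_k)')$. The moments of order $0,1,2$ of these three functions are $(1,0,1)$, $(0,-1,0)$ and $(0,0,-2)$, so they are independent. The derivative of $\omega\mapsto P(\omega,\nu)$ in the direction $\xi=(\dot\pi_k,\dot f_k,\dot g_k)_k$ is

$$\sum_kA_k\tau_k,\qquad\tau_k=\dot\pi_kp_k-\frac{\pi_k}{g_k}\big(\dot f_kp_k'+\dot g_k(zp_k)'\big).\tag{7.7}$$

The map $\xi\mapsto(\tau_k)_k$ is a bijection onto $\prod_k\mathcal T_k$.

Call $\omega\in\mathcal C^K$ *regular* if

- (a) this derivative is injective at $\omega$;
- (b) $P(\omega',\nu)=P(\omega,\nu)$ implies $\Delta((\omega',\nu),(\omega,\nu))=0$.

By (C.1), Lemma 7.3 and Section 7.2, $\Gamma$-almost every $\omega$ is regular. Choose a compact set $\mathcal R$ of regular configurations with $\Gamma(\mathcal R)>1-\eta$, and let $\mathcal W_\eta=\{y\in\mathcal W:\omega(y)\in\mathcal R\}$. Then

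$$\Delta\big((\omega',\nu),(\omega,\nu)\big)\le C\|P(\omega',\nu)-P(\omega,\nu)\|,\qquad\omega\in\mathcal R,\ \omega'\in\mathcal C^K.$$

If not, take a convergent sequence of pairs violating this with $C\to\infty$. By (b), after a relabelling that preserves $\nu$, both members have the same limit. Dividing by their distance then contradicts (a).

Let $\delta_n=\min_\sigma\max_k\|\hat\nu_{n,\sigma(k)}-\nu_k\|$. Affine maps with $g\in[1/B,B]$ are uniformly bounded for $\|\cdot\|$. So, for $Y_t\in\mathcal W_\eta$,

$$\Delta_{n,t}\le C\big(\|P_t^{\hat\theta_n}-P_t\|+\delta_n\big).$$

By Theorem 4.1 and (7.5), it remains to prove that $\delta_n=O(r_n^{1-\varepsilon})$ for all $\varepsilon>0$. Fix a sample point as in Section 7.4. It suffices to show that every subsequence has a further subsequence along which these bounds hold.

**Step 2: a finite design.** By Theorem 4.1 and Markov's inequality, at least half of the $t\in\mathbb T_n$ satisfy both
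$$\|P_t^{\hat\theta_n}-P_t\|\le Cr_n\quad\text{and}\quad\Delta_{n,t}\le\iota_n,$$
for some sequence $\iota_n\to0$. A fraction at least $1/K!$ of these times share an optimal permutation. We make it the identity by relabelling $\hat\theta_n$. Along a subsequence, the empirical law of $\omega(Y_t)$ over the retained times converges to some $\Gamma'\le2K!\,\Gamma$.

Draw $M=16K^2$ independent points $\omega^1,\dots,\omega^M$ from $\Gamma'$. Almost surely, they are regular and lie in the support of $\Gamma'$. By (C.1), for each $k\neq l$ the $M$ ratios $g_k^j/g_l^j$ are also distinct. Fix such points and approximate each by retained times. We obtain true configurations $\omega_n^j\to\omega^j$ and fitted configurations $\hat\omega_n^j\to\omega^j$ such that

$$\rho_n^j=P(\hat\omega_n^j,\hat\nu_n)-P(\omega_n^j,\nu)$$

satisfies $\|\rho_n^j\|\le Cr_n$. By (7.5), $|\rho_n^j|_\lambda=O(r_n^{1-\varepsilon})$ for all $\lambda\ge1$ and $\varepsilon>0$.

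Regard the pairs $a=(\pi,A)$ as a group acting on measures by $a\mu=\pi A\mu$. Set

$$b_{n,k}=(a^1_{n,k})^{-1}\hat a^1_{n,k},\qquad\tilde a^j_{n,k}=\hat a^j_{n,k}\,b_{n,k}^{-1},\qquad h_{n,k}=b_{n,k}\hat\nu_{n,k}-\nu_k.$$

Then $b_{n,k}$ tends to the identity, and the $h_{n,k}$ are bounded in $\mathcal S$. Let $\tilde\omega_n^j=(\tilde a_{n,k}^j)_k$, $\xi_n^j=\tilde\omega_n^j-\omega_n^j$ and $\gamma_n=\max_j|\xi_n^j|$. We have $\xi_n^1=0$, $\gamma_n\to0$, and

$$\sum_k\tilde a_{n,k}^jh_{n,k}+P(\tilde\omega_n^j,\nu)-P(\omega_n^j,\nu)=\rho_n^j.\tag{7.8}$$

**Step 3: one term dominates.** By (7.6), the norms of the terms of the sum in (7.8) are
$$x_k^j=\tilde\pi^j_{n,k}(\tilde g^j_{n,k})^{-\lambda}|h_{n,k}|_\lambda.$$
The limiting ratios $g_k^j/g_l^j$ are distinct. Hence there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$, large $n$, and each pair $k\ne l$ with non-zero terms, $x_k^j/x_l^j$ lies in $[1/(2K),2K]$ for at most one $j$.

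So at some $j$ the largest $x_k^j$ is at least $2K$ times every other. At that $j$, the norm of the sum is at least half the largest term. By (7.8),

$$\max_k|h_{n,k}|_\lambda\le C_\lambda\Big(\gamma_n+\max_j|\rho_n^j|_\lambda\Big),\qquad\lambda\ge\lambda_0.\tag{7.9}$$

**Step 4: $\gamma_n=O(r_n^{1-\varepsilon})$ for all $\varepsilon>0$.** Otherwise, along a subsequence, $\gamma_n>0$ and $|\rho_n^j|_\lambda=o(\gamma_n)$ for every $\lambda$. By (7.9), $h_{n,k}/\gamma_n$ is then bounded in every norm $|\cdot|_\lambda$ with $\lambda\ge\lambda_0$.

Extract a weak limit $h_k$ for $|\cdot|_{\lambda_0}$. It belongs to $\mathcal H$ by lower semicontinuity of the other norms. We may also assume that $\xi_n^j/\gamma_n\to\xi^j$, where $\xi^1=0$ and $\max_j|\xi^j|=1$.

The operators $\tilde a^j_{n,k}$ are multiples of unitary operators, and they converge strongly together with their adjoints. Dividing (7.8) by $\gamma_n$ and passing to the weak limit gives

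$$\sum_kA_k^j\big(\pi_k^jh_k+\tau_k^j\big)=0,\qquad j\in[M],$$

where $\tau^j$ corresponds to $\xi^j$ through (7.7).

Apply Lemma 7.3 with $V_k=\mathcal T_k+\mathbb Rh_k$. At most $16K(K-1)<M$ indices $j$ have an excluded ratio. At any other $j$, all the terms vanish. So $h_k\in\mathcal T_k$ for every $k$.

Regularity (a) now gives $\pi_k^jh_k+\tau_k^j=0$ for all $j$ and $k$. Taking $j=1$ gives $h_k=0$. Then every $\xi^j$ is zero, a contradiction.

**Step 5: conclusion.** By (7.9) and Step 4, $|h_{n,k}|_\lambda=O(r_n^{1-\varepsilon})$ for all $\lambda\ge\lambda_0$ and $\varepsilon>0$. For $\lambda=m+\frac12$ with $m$ an integer, this norm is a multiple of $\|h_{n,k}^{(m)}\|_{L^2}$. Apply (7.5) to $h_{n,k}^{(m)}$ and integrate $m$ times from $\pm\infty$. This gives, for all $\varepsilon>0$,

$$\sup_x\,(1+|x|)^4|h_{n,k}(x)|=O(r_n^{1-\varepsilon}).$$

Write $b_{n,k}=(\pi,f,g)$. Since $\hat\nu_{n,k}$ and $\nu_k$ are standardized, the moments of order $0,1,2$ of $h_{n,k}$ are
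$$\pi-1,\qquad\pi f,\qquad\pi(f^2+g^2)-1.$$
Hence $b_{n,k}$ is within $O(r_n^{1-\varepsilon})$ of the identity. By (C.2),

$$\|\hat\nu_{n,k}-\nu_k\|\le\|\hat\nu_{n,k}-b_{n,k}\hat\nu_{n,k}\|+\|h_{n,k}\|=O(r_n^{1-\varepsilon}).\qquad∎$$

### 7.6. Proof of Corollary 6.1

(i) A bounded measurable function of $Y_0$ is a limit in probability of continuous functions of finitely many lags, and hence of ReLU networks with dyadic weights. The union of the $\mathcal N_j$ is dense in $\mathcal N$. Since $P$ is continuous and bounded on the candidate set, the last part of Theorem 4.1 applies.

(ii) By [16, Theorem 5], a $\beta$-Hölder function on $[0,1]^p$ is within $O(N^{-\beta/p})$, uniformly, of a ReLU network of depth $O(\log N)$ and width $O(N)$, with $O(N\log N)$ non-zero parameters, all in $[-1,1]$. Rounding these parameters to $O(\log^2N)$ binary digits preserves the error. After a fixed rescaling of the cube, the networks for $\pi_k,f_k,g_k$ therefore have total code length $O(N\log^3N)$.

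By (C.2), the Hermite coefficients of the densities in $\mathcal N$ decay faster than any power, uniformly. So $\log|\mathcal N_j|=O(2^{\varepsilon j})$ for every $\varepsilon>0$. Also by (C.2), $P$ is Lipschitz on $\mathcal C^K\times\mathcal N^K$.

Take $2^j\asymp n$ and $N\asymp n^{p/(2\beta+p)}$. Then (B.3) holds with $r_n=n^{-\beta/(2\beta+p)}(\log n)^{3/2}$. Apply Theorems 4.1 and 5.1.

(iii) Round the true weights to $O(\log n)$ digits and take $2^j\asymp n$. Then (B.3) holds with $r_n=n^{-1/2+\varepsilon}$ for every $\varepsilon\in(0,1/2)$, and the same theorems apply. ∎

## Appendix A. Proof of Lemma 2.1

(i) Let $(a_0,m_0)$ be the lexicographically largest pair $(\operatorname{Re}a,m)$ that occurs. After division by $u^{a_0}(\log u)^{m_0}$, the combination equals $T(u)+o(1)$. Here $T(u)=\sum c_{z,b}e^{izu}u^{ib}$ is a non-trivial finite sum with real $z$ and $b$. For $(z,b)\ne(0,0)$, the integral $\int_1^Ue^{izu}u^{ib-1}du$ is bounded in $U$. Hence

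$$\frac1{\log U}\int_1^U|T(u)|^2\frac{du}u\longrightarrow\sum|c_{z,b}|^2>0,$$

and $T$ does not tend to zero.

(ii) Write $\phi_\mu=\sum_ze^{izu}q_z(u)$, the sum being over the knots. Let $\chi$ be smooth, equal to 0 on $(0,1]$ and to 1 on $[2,\infty)$. Let $\mu_z$ be the real tempered distribution whose Fourier transform is $\chi e^{izu}q_z$ for $u>0$, extended by conjugate symmetry.

The difference $\mu-\sum_z\mu_z$ has a compactly supported transform, so it is smooth. Each derivative of $q_z$ gains a factor $1/u$. Integration by parts therefore shows that $\mu_z$ is smooth off $z$ and decays rapidly at infinity, with all its derivatives. If $\mu_z$ were also smooth at $z$, it would lie in $\mathcal S$, contradicting (i).

(iii) One direction follows by integration by parts. Conversely, let $\mu$ be a generalized spline with all moments, so that $\phi_\mu\in C^\infty(\mathbb R)$. For $u>0$, write
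$$\phi_\mu(u)=\sum_{a,m}u^a(\log u)^mM_{a,m}(u).$$
Here the exponents $a$ are distinct modulo $\mathbb Z$, with 0 representing $\mathbb Z$, and each $M_{a,m}$ is a finite combination of terms $u^le^{izu}$ with $l\in\mathbb Z$.

Expansions in the functions $u^a(\log u)^m$ as $u\downarrow0$ are unique, by the argument in (i) applied to $1/u$. Compare with the Taylor expansion of $\phi_\mu$. Only $M_{0,0}$ can be non-zero, and it has no pole at 0. The entire function $\overline{M_{0,0}(-\bar u)}$ agrees with $\phi_\mu$ for $u<0$ and has the same Taylor series. So $\phi_\mu=M_{0,0}$ on $\mathbb R$.

For some $N$, then, $u^N\phi_\mu$ is a sum of polynomials times $e^{izu}$. Thus the $N$-th derivative of $\mu$ is supported on the knots, and $\mu$ is polynomial on each complementary interval. Having finite mass, it vanishes on the two unbounded ones. ∎

## References

1. B. Aragam and R. Yang. Uniform consistency in nonparametric mixture models. arXiv:2108.14003.
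2. C. Balsells-Rodas, T. Matsui, P. A. M. Mediano, Y. Wang and Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
3. A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.
4. E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
5. M. Bownik and D. Speegle. Linear independence of Parseval wavelets. *Illinois J. Math.* 54, 2010.
6. G. Elekes and P. Erdős. Similar configurations and pseudo grids. In *Intuitive Geometry*, North-Holland, 1994.
7. J. G. Gómez-García, J. Fadili and C. Chesneau. Learning CHARME models with neural networks. arXiv:2002.03237.
8. M. Huang, R. Li and S. Wang. Nonparametric mixture of regression models. *J. Amer. Statist. Assoc.* 108, 2013.
9. R. Hulsman, C. Balsells-Rodas and S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
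10. D. R. Hunter and D. S. Young. Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* 24, 2012.
11. Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727.
12. M. Laczkovich. Linear functional equations and Shapiro's conjecture. *Enseign. Math.* 50, 2004.
13. Y. Ma, S. Wang, L. Xu and W. Yao. Semiparametric mixture regression with unspecified error distributions. arXiv:1811.01117.
14. S. Oh, V. H. Lachos and B. Seo. Semiparametric robust mixture of experts based on nonparametric maximum likelihood. arXiv:2608.04561.
15. J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.
16. J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 2020.
17. P. Stefanov and G. Uhlmann. Linearizing non-linear inverse problems and an application to inverse backscattering. *J. Funct. Anal.* 256, 2009.
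18. J.-P. Stockis, J. Franke and J. Tadjuidje Kamgaing. On geometric ergodicity of CHARME models. *J. Time Series Anal.* 31, 2010.
19. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
20. H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1963.
21. S. G. W. Wang and H. Tyagi. Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502.
22. I. Ziemann and S. Tu. Learning with little mixing. *NeurIPS*, 2022.
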